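\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Graphic $T$-Tours below $3/2$ for Every Terminal Set\\
on Graphs of Average Degree Bounded Away from Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $T$-tour is a connected spanning multigraph whose odd-degree
vertices form a prescribed set $T$. Graphic TSP and graphic path TSP
are the cases $|T|=0$ and $|T|=2$. For unbounded $|T|$, the best
published ratio known to us is $3/2$, even on subcubic graphs. For
fixed $3\le d<4$ and $\varepsilon>0$, we give a
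$(2-2/d+\varepsilon)$-approximation for every terminal set on
unweighted graphs of average degree at most $d$. On subcubic graphs
we obtain $9/7+\varepsilon$, again for every terminal set.

The main tool is a decomposition of an arbitrary connected graph into
thin parts, which are solved by enumeration and matching, and parts
in which stray endpoints are cheap to repair. It also shows that, with
no degree bound, graphic $T$-tours with at most $\delta(\varepsilon)n$
terminals reduce to closed tours at a loss of $\varepsilon$ in the
ratio.
\end{abstract}

\section{Introduction}

Let $G$ be a connected unweighted graph on $n$ vertices, and let $T$
be an even set of vertices, the \emph{terminals}. A \emph{$T$-tour} is
a connected spanning multigraph, made of copies of edges of $G$, whose
odd-degree vertices are exactly the terminals. We write $\OPT(G,T)$
for the least number of edges in a $T$-tour. For $T=\emptyset$ this is
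the graphic TSP, and for $T=\{s,t\}$ it is the graphic $s$-$t$ path
TSP.

\paragraph*{The Wigal--Yoo--Yu Theorem.}
Let $n_2$ and $n_3$ count the vertices of degree $2$ and $3$. Wigal,
Yoo, and Yu (WYY)~\cite{WYY} proved that a simple $2$-connected
subcubic graph has a closed tour of length at most $(5n+n_2)/4-1$.
Hwang~\cite{Hwang} extended this bound, up to an additive constant, to
two prescribed endpoints.

Two limitations remain. When most vertices have degree $2$, the bound
is close to $3n/2$ and says little about the optimum. Moreover,
Hwang's conversion handles two endpoints, and the general reduction of
Traub, Vygen, and Zenklusen~\cite{TVZ} handles a bounded number.

\paragraph*{Our Result.}
We compare directly with the optimum and allow any number of
terminals. Neither theorem assumes $2$-connectivity.

\begin{theorem}[Sparse graphs]\label{thm:sparse}
Fix a rational $d\in[3,4)$ and $\varepsilon>0$. Given a connected
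unweighted graph $G$ of average degree at most $d$ and any even
set $T$, a $T$-tour of length at most $(2-2/d+\varepsilon)\OPT(G,T)$
can be found in deterministic polynomial time.
\end{theorem}

\begin{theorem}[Subcubic graphs]\label{thm:subcubic}
Fix $\varepsilon>0$. Given a connected unweighted graph $G$ of maximum
degree at most $3$ and any even set $T$, a $T$-tour of length at most
$(9/7+\varepsilon)\OPT(G,T)$ can be found in deterministic polynomial
time.
\end{theorem}

For small $\varepsilon$, neither guarantee can be certified by the
path Held--Karp LP, whose gap tends to $3/2$ on a cycle with two
antipodal terminals.

\paragraph*{Related Work.}
Seb\H{o} and Vygen~\cite{SV} gave a $3/2$-approximation for graphic
$T$-tours and a $7/5$-approximation for graphic TSP. Gupta, Sohrabi,
and Tun\c{c}el~\cite{GST} recently lowered the latter to $89/64$.
Traub and Vygen~\cite{TV} went below $3/2$ for paths, and noted that
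their method does not seem to extend beyond bounded $|T|$.

For closed tours in subcubic graphs, M\"omke and Svensson~\cite{MS}
proved the ratio $4/3$. The closest earlier work is the
$17/13$-approximation of Wigal and Yoo~\cite{WY}, which extends to
bounded $|T|$, up to $\varepsilon$, by~\cite{TVZ}. They return the
better of the WYY tour and a matching-based tour whose additive error
is roughly $2n_3/5$. We borrow this way of combining two solutions for
Theorem~\ref{thm:subcubic}. Our second solution comes from local
search, and both of our solutions allow arbitrary terminals.

\paragraph*{Proof Idea.}
Two edge sets with the same odd vertices differ by cycles, which may
be long. Local search can flip only a short piece of such a cycle, and
this creates two stray endpoints. Section~\ref{sec:repair} finds a
small \emph{backbone} that absorbs these endpoints. The parts of the
graph where this fails attach to the backbone at only two components,
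and we solve them beforehand.

At a local optimum, the error is then bounded by the number of chosen
edges that an optimal solution avoids. To make this number small, we
keep several solutions and penalize them for omitting the same edges.

The exchange inequality we use is standard in submodular local
search~\cite{FNW}, and searching with an auxiliary potential goes back
to~\cite{KMSV}. Cutting thin parts along distance layers appears
in~\cite{TV}, and paying for a light subgraph to simplify the instance
appears in~\cite{Klein}.

\paragraph*{Many Endpoints in Arbitrary Graphs.}
The backbone needs no degree bound. In the graphic case it extends the
reduction of~\cite{TVZ} from a bounded number of terminals to a small
linear number.

\begin{theorem}[Endpoint conversion]\label{thm:convert}
For every $\varepsilon>0$ there is $\delta>0$ with the following
property. Let $G$ be a connected unweighted graph and let $T$ be even
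with $|T|\le\max\{2,\delta n\}$. Given an $\alpha$-approximation for
graphic TSP with $\alpha\le2$, one can find a $T$-tour of length at
most $(\alpha+\varepsilon)\OPT(G,T)$. The reduction takes
$f(\varepsilon)n^{O(1)}$ time and calls the given algorithm only on
pairwise disjoint connected induced subgraphs of $G$.
\end{theorem}

\section{Preliminaries}

Graphs are simple unless called multigraphs. A \emph{$T$-join} of
$G=(V,E)$ is a set $F\subseteq E$, without repetitions, whose
odd-degree vertices are those of $T$. A minimum-weight $T$-join can be
found in polynomial time for arbitrary weights~\cite{EJ}.

For any $F\subseteq E$, let $\kappa(F)$ be the number of components of
$(V,F)$ and let $\nu(F)=|F|-n+\kappa(F)$ be its nullity. Its
\emph{excess} is
\[
  \exc(F):=\kappa(F)+\nu(F)=n-|F|+2\nu(F).
\]
For an even cover of a subcubic graph, this is the excess
of~\cite{DKM,WYY}. Adding or removing an edge changes it by one. Let
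$\exc^*$ be the minimum excess of a $T$-join.

\begin{lemma}\label{lem:excess}
A $T$-join $F$ yields a $T$-tour of length $n-2+\exc(F)$, and
$\OPT(G,T)=n-2+\exc^*\ge n-1$.
\end{lemma}

\begin{proof}
Connect the components of $F$ by $\kappa(F)-1$ doubled edges. The
length is $|F|+2\kappa(F)-2=n-2+\exc(F)$. Conversely, the edges of odd
multiplicity in a $T$-tour form a $T$-join $F$, and the tour uses at
least $\kappa(F)-1$ other edges at least twice.
\end{proof}

\section{The Endpoint-Repair Theorem}\label{sec:repair}

Fix an integer $k\ge20$ and put $M:=k^3(2k^2)^{k^3}$.

\subsection{The Backbone}

\begin{theorem}\label{thm:backbone}
Let $G$ be connected with $n\ge M$, and let $X\subseteq V$ satisfy
$|X|\le n/M$. In polynomial time one can find $W\supseteq X$ with
$|W|\le24n/k$ such that:
\begin{enumerate}
\item[(a)] every vertex is within distance $M$ of $W$;
\item[(b)] every component of $G-W$ is adjacent to at most two
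components of $G[W]$, and it has at most $M$ vertices if it is
adjacent to two.
\end{enumerate}
\end{theorem}

\begin{proof}
A subtree $Z$ is \emph{$r$-dominating} if every vertex of $G$ is
within distance $r$ of it. Start with a spanning tree and $r=1$. Each
round either produces $W$, or finds a $2k^2r$-dominating tree with at
least $n/k^3$ fewer vertices and replaces $r$ by $2k^2r$. Fewer than
$k^3$ rounds are of the second kind, so $k^3r\le M$ throughout. In a
round, put $g:=kr$ and $L:=k^2r$.

\smallskip\noindent\emph{Trimming.}
Root $Z$, and delete all its non-root leaves $r$ times in succession.
The resulting tree, still called $Z$, is $2r$-dominating. If at least
$n/k^3$ vertices were deleted, the round ends. Otherwise, since the
number of non-root leaves never increases, $Z$ has $\lambda<n/(k^3r)$
of them.

The root, leaves, and branching vertices divide $Z$ into at most
$2\lambda$ paths. Cut each into \emph{segments} of length $L$ and a
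shorter remainder. There are at most $n/L$ segments, and at most
$2\lambda L\le2n/k$ edges of $Z$ lie in no segment.

\smallskip\noindent\emph{Shortcutting.}
Measure distances in $G$. A segment $S=v_0\dots v_L$ is \emph{slack} if
\begin{enumerate}
\item[(i)] $\dist(v_0,v_L)\le L-g$, or
\item[(ii)] $\dist(v_j,y_S)\le4r+1$ for some $2g\le j\le L-2g$ and
some $y_S\in V(Z)\setminus V(S)$.
\end{enumerate}
Suppose that at least $n/(kL)$ segments are slack. For each segment of
type (ii), fix $y_S$ and draw an arc from $S$ to the slack segment, if
any, that has $y_S$ in its interior. This digraph is loopless with
out-degree at most one, so it is $3$-colourable. Choose an independent
set containing at least a third of the slack segments.

Modify the tree at the chosen segments one at a time, using a fresh
copy of each added path. In case (i), replace $S$ by a shortest
$v_0$-$v_L$ path. In case (ii), $y_S$ is still present, because it is
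interior to no chosen segment. Deleting the interior of $S$ would
leave two subtrees; say $y_S$ lies in the one containing $v_0$, the
other case being symmetric. Replace $v_0\dots v_j$ by a shortest
$y_S$-$v_j$ path.

Each step leaves a tree and saves at least $g$ edges, since
$4r+1\le g$. The total saving is at least $gn/(3kL)\ge n/k^3$. The
image of the final tree in $G$ is connected and contains every vertex
of $Z$ that is interior to no segment. A spanning tree of this image
is $(2r+L)$-dominating, and the round ends.

\smallskip\noindent\emph{Cutting out the thin parts.}
Now suppose that fewer than $n/(kL)$ segments are slack. Let $\pi(w)$
be a vertex of $Z$ nearest to $w$. The \emph{region} $R(S)$ consists
of the vertices $w$ with $\pi(w)$ interior to $S$. Regions are
disjoint. Call $S$ \emph{usable} if it is not slack, $|R(S)|\le kL$,
and $R(S)\cap X=\emptyset$. Since $|X|\le n/(kL)$, at most $3n/(kL)$
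segments are not usable.

Let $S$ be usable and put $h(w):=\dist(v_0,w)$. Since (i) fails and
$2r\le g$, the triangle inequality gives
\begin{equation}\label{eq:height}
  j-2g<h(w)\le j+g\qquad\text{whenever }\pi(w)=v_j .
\end{equation}
By averaging, there are integers $a\in[3g,4g)$ and $b\in(L-5g,L-4g]$
such that the layers
\[
  A_S:=\{w\in R(S):h(w)=a\},\qquad B_S:=\{w\in R(S):h(w)=b\}
\]
each have at most $|R(S)|/g$ vertices. Put
$Y_S:=\{w\in R(S):a<h(w)<b\}$.

Every neighbour of $Y_S$ outside $Y_S$ lies in $A_S\cup B_S$. Indeed,
let $w'$ be adjacent to $w\in Y_S$. By~\eqref{eq:height}, $\pi(w)=v_j$
with $2g\le j\le L-2g$. As $\dist(\pi(w),\pi(w'))\le4r+1$ and (ii)
fails, $\pi(w')$ lies on $S$. Since $a\le h(w')\le b$,
inequality~\eqref{eq:height} shows that $\pi(w')$ is interior to $S$.

Call $v_{6g},\dots,v_{L-6g}$ the \emph{middle} of $S$.
By~\eqref{eq:height}, $\pi$ maps $A_S$ before the middle and $B_S$
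after it, and every vertex mapped into the middle lies in $Y_S$.
Construct $W$ in three steps.
\begin{enumerate}
\item Take $V(Z)$ without the middles of the usable segments. This
gives at most $1+(2+3+12)n/k$ vertices, in at most $1+n/L$ components.
\item For every $w$ in $X$ or in a layer, add a shortest path from $w$
to $\pi(w)$, which is already in $W$. This adds at most
$2r(|X|+2n/g)\le5n/k$ vertices and no component.
\item While two components of $G[W]$ are within distance $4r+1$, join
them by a shortest path. This adds at most $4rn/L\le n/k$ vertices.
\end{enumerate}
Hence $|W|\le24n/k$. Each layer lies within a single component of
$G[W]$.

\smallskip\noindent\emph{Verification.}
Let $K$ be a component of $G-W$. Suppose first that $K$ meets some
$Y_S$. Then $K\subseteq Y_S$, so $|K|\le kL\le M$, which also
gives~(a). Every component of $G[W]$ contains an end of a segment, and
such an end lies in no region. A component adjacent to $K$ therefore
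meets $A_S\cup B_S$, so there are at most two.

Suppose instead that $K$ meets no $Y_S$. Then $\pi(K)\subseteq W$, so
every vertex of $K$ is within distance $2r$ of $W$. If a path through
$K$ joined two components of $G[W]$, some two consecutive vertices on
it would be within distance $2r$ of different components. Step~3
excludes this.
\end{proof}

\subsection{Fixing the Thin Parts}

Let $W_1,\dots,W_q$ be the components of $G[W]$. A \emph{link} is a
component of $G-W$ adjacent to two of them. The \emph{hub} $H_i$ is
the union of $W_i$ with the components of $G-W$ adjacent only to
$W_i$. Every edge either has an end in a link (a \emph{link edge}) or
lies inside one hub (a \emph{hub edge}). Every hub vertex reaches $W$
by at most $M$ hub edges.

For $F\subseteq E$, put
\[
 \cost(F):=|F|+2\cdot\#\{\text{components of $(V,F)$ disjoint from }W\}.
\]
Since $n+\exc(F)=|F|+2\kappa(F)$,
\begin{equation}\label{eq:cost}
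  \cost(F)\le n+\exc(F)\le\cost(F)+2|W|.
\end{equation}
The cost is a sum of one term per link, depending only on the edges
incident with that link, and one term $\cost_i(F)$ per hub, depending
only on the edges inside $H_i$.

Given a set $J$ of link edges, call $F$ \emph{admissible} if its link
edges are exactly $J$ and every vertex outside $W$ has the parity
prescribed by $T$.

\begin{lemma}\label{lem:links}
In time $2^{O(M^2)}n^{O(1)}$ one can find $J$ and an admissible set
such that:
\begin{enumerate}
\item[(a)] every admissible set can be turned into an admissible
$T$-join by changing at most $|W|$ edges;
\item[(b)] some admissible set has cost at most $\OPT(G,T)+2$;
\item[(c)] some admissible $T$-join has excess at most $\exc^*+3|W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a link between $W_i$ and $W_j$. Consider the sets of edges
incident with $K$ that give each vertex of $K$ its prescribed parity.
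The \emph{type} of such a set is the parity of its number of edges to
$W_i$; this determines the parity at $W_j$. Both types occur, since we
can flip a $W_i$-$W_j$ path through $K$.

Deleting two edges from one vertex of $K$ to the same component of
$G[W]$ keeps the type and does not raise the cost. Which edge to that
component is used does not matter. Thus a cheapest set of each type
can be found among $2^{O(M^2)}$ candidates.

Choose the types, at minimum total cost, so that the number of chosen
edges entering each hub $H_i$ has the parity of $|T\cap H_i|$. Changing
one type flips the parity at two hubs. This is therefore a
minimum-weight join problem in the multigraph whose vertices are the
hubs and whose edges are the links. Let $J$ be the resulting edge set.
Flipping a path to $W$ from each hub vertex of wrong parity extends
$J$ to an admissible set.

In any admissible set, each hub has an even number of vertices of
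wrong parity, and they all lie in $W_i$. Correcting them inside a
spanning tree of $G[W_i]$ proves~(a).

The link edges of a minimum-excess $T$-join $F^*$ are feasible for the
choice above. Replacing them by $J$ gives an admissible set of cost at
most $\cost(F^*)\le n+\exc^*$. This is~(b), and (c) follows from
\eqref{eq:cost} and~(a).
\end{proof}

\section{Local Search and the Main Bounds}

\subsection{An Exchange Inequality}

\begin{lemma}\label{lem:exchange}
Let $F,F'$ be edge sets of a multigraph, and let $A_1,\dots,A_s$
partition $F\sd F'$. Then
\[
  \sum_j\bigl(\kappa(F\sd A_j)-\kappa(F)\bigr)
  \le|F\setminus F'|+\exc(F')-\exc(F).
\]
\end{lemma}

\begin{proof}
Put $P_j:=A_j\cap F$ and $Q_j:=A_j\setminus F$. The rank function
$\rk=n-\kappa$ is submodular, so
\[
 \kappa(F\sd A_j)-\kappa(F)\le|P_j|
 -\bigl(\nu(F)-\nu(F\setminus P_j)\bigr)
 -\bigl(\rk(F\cup Q_j)-\rk(F)\bigr).
\]
Since $\nu$ is supermodular and monotone, the first brackets sum to at
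least $\nu(F)-\nu(F\cap F')\ge\nu(F)-\nu(F')$. The second brackets sum
to at least $\rk(F\cup F')-\rk(F)\ge\kappa(F)-\kappa(F')$.
\end{proof}

\subsection{Searching with Several Solutions}

The following notion lets us disregard vertices of degree $2$. A
\emph{skeleton} of $(G,T)$ is a multigraph $G_0$ with $n_0$ vertices
and $m_0$ edges, whose edge set is identified with some
$E_0\subseteq E$, together with an integer $t$. Write $\kappa_0(F)$ and
$\exc_0(F)$ for the values of $F\cap E_0$ in $G_0$, and put
\[
  \ell(F):=|E\setminus(E_0\cup F)|-t,\qquad D(F):=\exc_0(F)+\ell(F).
\]
We require that every $T$-join satisfy $\ell(F)\ge0$ and
$D(F)=\exc(F)$. For example, $G$ itself is a skeleton with $t=0$.

\begin{theorem}\label{thm:search}
Fix a rational $p\in[0,1/2]$ and $\eta>0$. Given a connected graph with
at most $2n$ edges, an even set $T$, and a skeleton, one can find in
polynomial time a $T$-join of excess at most
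\[
  (2-2p)\exc^*+(1-2p)(m_0-n_0)+p^2m_0+\eta n .
\]
\end{theorem}

\begin{proof}
Every $T$-join $F$ satisfies
\begin{equation}\label{eq:missing}
  0\le|E_0\setminus F|\le m_0-n_0+\kappa_0(F)\le m_0-n_0+\exc(F).
\end{equation}
In particular, an optimal $T$-join meets the stated bound. Choose
$k\ge\max\{20,170/\eta\}$, and use enumeration if $n<M$. Otherwise
apply Theorem~\ref{thm:backbone} with $X=\emptyset$, and then
Lemma~\ref{lem:links}.

\smallskip\noindent\emph{The search.}
We maintain $k$ admissible sets $F_1,\dots,F_k$. For $e\in E_0$, let
$\mu_e$ be the fraction of them that omit $e$. Define
\[
 \Psi:=\sum_{i=1}^k\Bigl(\kappa_0(F_i)+\ell(F_i)-2p\,|E_0\setminus F_i|\Bigr)
   +\frac k2\sum_{e\in E_0}\mu_e^2 .
\]
This expression makes sense for arbitrary edge sets, and changing one
edge of one set changes it by at most $2$.

Put $\Lambda:=16kM$. A \emph{move} changes at most $\Lambda+2M$ edges
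of one $F_i$ and keeps it admissible. Apply moves that decrease $\Psi$
until none remains. For fixed $p$ and $k$, there are polynomially many
moves and $\Psi$ takes $O(n)$ values, so this takes polynomial time.

\smallskip\noindent\emph{Cutting the comparison into pieces.}
Let $F^\dagger$ be the admissible $T$-join of
Lemma~\ref{lem:links}(c), and fix $i$. The set $F_i\sd F^\dagger$
consists of hub edges and has all its odd vertices in $W$. It
therefore splits into cycles and paths with both ends in $W$. Keep
those of length at most $\Lambda$ as pieces; flipping one is a move.

Cut the longer ones into paths with between $\Lambda/2$ and $\Lambda$
edges. There are at most $4n/\Lambda$ such pieces. Each becomes a move
if we also flip two paths, of at most $M$ hub edges each, from its ends
to $W$. By local optimality, flipping the piece alone changes $\Psi$
by at least $-4M$.

Let $\Sigma_i$ be the sum, over all pieces, of the change in $\Psi$
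when that piece alone is flipped in $F_i$. We have shown that
\[
  \Sigma_i\ge-16Mn/\Lambda=-n/k .
\]

\smallskip\noindent\emph{Summing the changes.}
Removing $e\in E_0$ from $F_i$ changes the quadratic term by
$\mu_e+1/(2k)$, and adding it changes that term by $-\mu_e+1/(2k)$.
Apply Lemma~\ref{lem:exchange} in $G_0$ to the term $\kappa_0$. The
remaining terms are linear, so
\begin{align*}
 \Sigma_i\le{}&|(F_i\cap E_0)\setminus F^\dagger|+D(F^\dagger)-D(F_i)
   -2p\bigl(|E_0\setminus F^\dagger|-|E_0\setminus F_i|\bigr)\\
  &+\sum_{e\in E_0\setminus F^\dagger}\mu_e
   -\sum_{e\in E_0\setminus F_i}\mu_e+\frac nk .
\end{align*}
Average over $i$. The first term averages to
$\sum_{e\in E_0\setminus F^\dagger}(1-\mu_e)$, so the values $\mu_e$ on
the unknown set $E_0\setminus F^\dagger$ cancel. We obtain
\[
 \frac1k\sum_iD(F_i)\le D(F^\dagger)+(1-2p)|E_0\setminus F^\dagger|
   +\sum_{e\in E_0}(2p\mu_e-\mu_e^2)+\frac{2n}k .
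\]
Here $2p\mu_e-\mu_e^2\le p^2$ and
$D(F^\dagger)=\exc(F^\dagger)\le\exc^*+3|W|$, while \eqref{eq:missing}
bounds $|E_0\setminus F^\dagger|$.

Take the set with the smallest $D(F_i)$ and repair it by
Lemma~\ref{lem:links}(a). This raises $D$ by at most $|W|$, and
afterwards $D$ equals the excess. The error terms total at most
$7|W|+2n/k\le170n/k\le\eta n$.
\end{proof}

\subsection{The Wigal--Yoo--Yu Bound with Arbitrary Terminals}

The next statement is \cite[Thm.~2.4~(T4)]{WYY}, with its constructive
form in \cite[\S6]{WYY}, applied to $B+xy$ with root edge $xy$. We
refer to the corrected version of that paper.

\begin{theorem}[WYY]\label{thm:wyy}
Let $B$ be a $2$-connected subcubic graph with distinct vertices $x,y$
of degree~$2$. There is $a\in\frac12\mathbb Z$ such that $B$ has an
$\{x,y\}$-join of excess at most $(n(B)+n_2(B))/4-a$ and an
$\emptyset$-join of excess at most $(n(B)+n_2(B))/4+a$. The number and
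both joins can be found in polynomial time.
\end{theorem}

For a $2$-connected subcubic $B$, the \emph{surplus} of
$F\subseteq E(B)$ is
\[
  |F|-2\nu(F)-\tfrac12|E(B)|=\tfrac14\bigl(n(B)+n_2(B)\bigr)-\exc(F).
\]
Call $T$ \emph{open} if some $2$-edge cut has an odd number of
terminals on each side. This holds whenever a terminal has degree $2$.

\begin{lemma}\label{lem:surplus}
Let $B$ be a $2$-connected subcubic graph and let $T$ be even.
\begin{enumerate}
\item[(a)] If $T$ is open, there is a $T$-join of surplus at least $0$.
\item[(b)] Let $x\ne y$ have degree $2$, and put $T':=T\sd\{x,y\}$. For
some $a\in\frac12\mathbb Z$, there are a $T'$-join of surplus at least
$a$ and a $T$-join of surplus at least $-a$.
\end{enumerate}
The number $a$ and the joins can be found in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $|E(B)|$.

\smallskip\noindent\emph{Chains.}
A side of a $2$-edge cut forms, together with the cut, a \emph{chain}
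$e_0,B_1,e_1,\dots,B_h,e_h$. Each $B_j$ is joined to the rest of $B$
only by $e_{j-1}$ and $e_j$. It is either a single vertex, or a
$2$-connected graph that meets these edges in two distinct vertices of
degree $2$ in $B_j$.

Deciding whether to use $e_0$ determines, by parity, which other $e_j$
are used and the terminal set inside each $B_j$. The two resulting
\emph{settings} use complementary sets of the $e_j$. Their terminal
sets in a $2$-connected $B_j$ differ at its two attachment vertices.
Count $+\frac12$ for each used $e_j$ and $-\frac12$ for each unused
one, and add the surpluses in the $B_j$. By (b) for the $B_j$, the two
settings achieve surpluses at least $c$ and $-c$, for some
$c\in\frac12\mathbb Z$.

The nullity of an edge set is at most the sum of its nullities in the
$B_j$, plus its nullity after the $B_j$ are contracted. So when
counting further cycles we may treat a chain as a path.

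\smallskip\noindent\emph{Proof of (a).}
Let $\{f,f'\}$ be a cut showing that $T$ is open. The edge $f$ and the
bridges of $B-f$ arrange $B$ as a closed chain, with $e_0=e_h=f$
counted once. Each setting omits $f$ or $f'$, so no cycle runs around
the chain. The better setting has nonnegative surplus.

\smallskip\noindent\emph{Proof of (b).}
One of $T,T'$ contains $x$ and is open. If both are open, take $a=0$.
Otherwise assume by symmetry that only $T'$ is open. By
Theorem~\ref{thm:wyy}, we may assume $T\ne\emptyset$. It suffices to
find a $T$-join of surplus at least $-\frac12$: all surpluses are
congruent modulo $1$, so by (a) either $a=0$ or $a=\frac12$ then works.

Choose $v\in T$; it has degree $3$. By submodularity of cuts, the
maximal sides of $2$-edge cuts that avoid $v$ are pairwise disjoint and
non-adjacent. Hence $B$ arises from a $3$-edge-connected cubic
multigraph $K$ containing $v$ by replacing some edges by chains.

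Since $T$ is not open, each such chain contains an even number of
terminals, and a setting uses either all its $e_j$ (\emph{on}) or none
(\emph{off}). For $e\in E(K)$, let $c_e$ and $-c_e$ be the bounds for
on and off, with $c_e=\frac12$ if $e$ was not replaced.

\smallskip\noindent\emph{Case A: $c_e\le\frac12$ for some edge $e$ of
$K$ at a terminal.}
Set $e$ off and delete its chain, or $e$ itself. The remaining graph
is $2$-connected and has a terminal of degree $2$. By (a), the total
surplus is at least $-\frac12$.

In the remaining cases, $c_e\ge1$ for every edge of $K$ at a terminal.

\smallskip\noindent\emph{Case B: an edge $e$ of $K$ joins a terminal
$u$ to a non-terminal $w$.}
As $|T\cap V(K)|$ is even, $K$ has at least four vertices and is
simple. Let $f,f'$ be the other edges at $u$. Delete the chain of $e$,
and replace $u$ and the chains of $f,f'$ by a terminal-free path with
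$2(c_f+c_{f'})-2\ge2$ edges. Make $w$ a terminal.

The new graph is simple and $2$-connected. It has fewer edges, because
the surplus of a chain is at most half its number of edges. Since $w$
now has degree $2$, part (a) gives a join of nonnegative surplus.

Set $f,f'$ on if this join uses the new path and off otherwise, and set
$e$ on. If the path is used, we gain $1+c_e$ and the nullity rises by
at most one more, which costs $2$. If it is not used, we gain
$c_e-1$. Either way the surplus stays nonnegative.

\smallskip\noindent\emph{Case C: all vertices of $K$ are terminals.}
Set every edge on. The surplus is at least
$\frac32n(K)-2(\frac12n(K)+1)=\frac12n(K)-2$. This suffices unless
$n(K)=2$, where it equals $-1$. In that case $B$ consists of two
terminals joined by three chains.

Suppose that $x$ and $y$ lie in different chains. For $T'$, set the
third chain on. The other two chains have two complementary joint
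settings, one of which has nonnegative surplus. Each of these chains
omits one of its end edges, so no further cycle arises. Thus $a=1$
works.

Suppose finally that $x$ and $y$ lie in the same chain. The rest of $B$
is then also a chain, formed by $V(K)$ and the chains of two edges
$f,f'$. When it is on, setting $f,f'$ on gives surplus at least
$1+c_f+c_{f'}-2\ge1$. When it is off, setting only the better of $f,f'$
on gives at least $-1$. It is therefore no worse than a terminal-free
path with two edges. Replace it by such a path and apply induction.

\smallskip\noindent\emph{Running time.}
When $n(K)=2$ and $x,y$ lie in the same chain, test Case~A only on the
other two chains. The computation of $a$ then recurses on graphs whose
nullities sum to less than that of $B$, so it takes polynomial time.
Once these numbers are known, constructing a join also recurses on
graphs of smaller total nullity, with one terminal set for each.
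\end{proof}

\begin{corollary}\label{cor:absolute}
For every $2$-connected subcubic graph and every even $T$, a $T$-join
of excess at most $n_3/4+n_2/2+5/2$ can be found in polynomial time.
\end{corollary}

\begin{proof}
If there is no $2$-edge cut, delete an edge to create one, losing
$\frac12$ in surplus. Then argue as for Lemma~\ref{lem:surplus}(a). At
most one cycle runs around the closed chain, and it costs $2$.
\end{proof}

\subsection{Proof of the Main Bounds}

In both proofs, take $\eta=\varepsilon/2$ and solve instances of bounded
order by enumeration. Additive constants are then absorbed in
$\varepsilon\,\OPT$.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Theorem~\ref{thm:search} with $G_0=G$ and $p=1-2/d$. Since
$m_0\le dn/2$, the resulting join has excess at most
\[
  \tfrac4d\,\exc^*+\bigl(1-\tfrac2d\bigr)n+\eta n .
\]
For $d\ge3$ we have $4/d\le2-2/d$. By Lemma~\ref{lem:excess}, the tour
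has length at most $(2-2/d)(\OPT(G,T)+2)+\eta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subcubic}]
The $T$-tours of $G$ are the unions of tours of its blocks, whose
terminal sets are determined by parity \cite[Prop.~4]{SV}. Single edges
and cycles are solved exactly. So assume that $G$ is $2$-connected and
is not a cycle.

A \emph{thread} is a path whose ends have degree $3$ and whose interior
vertices have degree $2$. Let $G_0$ have the degree-$3$ vertices as its
vertices, and one edge for each thread with no interior terminal.
Identify that edge with any edge of its thread. Let $t$ be the number
of remaining threads.

A $T$-join uses all or none of a thread of the first kind, and omits at
least one edge of every other thread. A thread with $j\ge1$ omitted
edges has $j-1$ components in its interior. Hence $\ell(F)$ counts the
components with no degree-$3$ vertex, and $G_0$ accounts for all other
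components and all cycles. So $G_0$ is a skeleton with $n_0=n_3$ and
$m_0\le3n_3/2$.

Theorem~\ref{thm:search} with $p=1/3$ gives a $T$-join $F$, and
Corollary~\ref{cor:absolute} gives a $T$-join $F'$, such that
\[
  \exc(F)\le\tfrac43\exc^*+\tfrac13n_3+\eta n,\qquad
  \exc(F')\le\tfrac14n_3+\tfrac12n_2+\tfrac52 .
\]
The smaller excess is at most
\[
  \tfrac37\exc(F)+\tfrac47\exc(F')\le\tfrac27n+\tfrac47\exc^*+\eta n+2 .
\]
By Lemma~\ref{lem:excess}, its tour has length at most
$\frac97(\OPT(G,T)+2)+\eta n$.
\end{proof}

\section{Endpoint Conversion in Arbitrary Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Choose $k\ge\max\{20,170/\varepsilon\}$ and $\delta:=1/M$. Use
enumeration if $n<2M$. Otherwise $|T|\le n/M$. Apply
Theorem~\ref{thm:backbone} with $X=T$, and let $\widetilde F$ be the
admissible set of Lemma~\ref{lem:links}(b).

Inside a hub $H_i$, the odd vertices of $\widetilde F$ lie in $W_i$.
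Attach its components that avoid $W_i$ by one doubled edge each. Then
add one or two copies of each edge of a spanning tree of $G[W_i]$, so
that all degrees become even. This shows that
\[
  \OPT(G[H_i],\emptyset)\le\cost_i(\widetilde F)+2|W_i| .
\]
Run the given algorithm on each $G[H_i]$, and let $F_i$ be the set of
edges of odd multiplicity in its tour. As in Lemma~\ref{lem:excess},
$\cost_i(F_i)$ is at most the length of that tour.

Since $T\subseteq W$, the set $F:=J\cup\bigcup_iF_i$ is admissible, and
\[
  \cost(F)\le\alpha\bigl(\cost(\widetilde F)+2|W|\bigr)
  \le\alpha\,\OPT(G,T)+4|W|+4 .
\]
Repair it by Lemma~\ref{lem:links}(a). By \eqref{eq:cost} and
Lemma~\ref{lem:excess}, the resulting $T$-tour has length at most
$\alpha\,\OPT(G,T)+7|W|+2$. Finally,
$7|W|+2\le168n/k+2\le\varepsilon(n-1)$.
\end{proof}

With~\cite{GST}, this gives the ratio $89/64+\varepsilon$ on all
unweighted graphs whenever $|T|\le\delta n$.

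The reduction also applies within the class of connected cubic graphs,
which is not closed under subgraphs; this is the type of obstacle noted
in~\cite{Hwang}. At most $3|W_i|$ edges leave $H_i$. Attach to each its
own copy of $K_4$ with one subdivided edge. The result is cubic, each
copy raises the optimum by $7$, and deleting the copies from a tour
leaves a tour of the hub. The extra error is $O(|W|)$, which a larger
$k$ absorbs.

\section{Consequences and Open Problems}

For every terminal set, graphic $T$-tours can be approximated within a
factor below $3/2$ when the average degree is bounded away from four,
and within $9/7+\varepsilon$ on subcubic graphs. We do not reach the
ratio $5/4$ known for cubic tours and paths. In our analysis the
obstruction is graphs with $0<n_2/n<1/4$. Lowering the term $n_3/3$ to
$n_3/4$ in the proof of Theorem~\ref{thm:subcubic} would give
$5/4+\varepsilon$. The exponent of the local search depends on
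$\varepsilon$, and we have not tried to reduce it.

\paragraph*{Beyond Average Degree Four.}
The backbone exists in every connected graph; only the local-search
bound uses sparsity. That bound reaches $3/2$ at average degree four.
It remains open whether graphic $T$-tours with arbitrary $T$ can be
approximated as well as closed tours in all graphs.

\end{document}
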